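# Minimum-Time Control of Discrete-Time Linear Dynamical Systems Using Sparse Inputs and Arbitrary Input Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that communicates over a limited network can often drive only $s$ actuators at a time. Kondapi, Sriram, Joseph, and Murthy showed how to schedule these actuators so that a system with $n$ states is controllable in $\lceil n/s\rceil$ steps, provided that the input matrix has full row rank. In this work, we remove the rank assumption. We first give a polynomial-time algorithm that finds a shortest schedule for every $s$-sparse controllable system. Next, we determine exactly which values the shortest length takes among systems with given controllability indices. In particular, it is at most $\kappa_1+\lfloor (n-\kappa_1)/s\rfloor$, where $\kappa_1$ is the largest index, and this bound is attained for all $n$, $\kappa_1$, and $s$. The full-rank result is the case $\kappa_1=1$. These bounds follow from a complete description of how the reachable dimension can grow under sparse inputs. Finally, we give sharp rank conditions under which rank-deficient input matrices still attain the natural lower bound on the length.

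## I. Introduction

In a networked control system, each active actuator consumes a share of the communication link. A simple way to respect the capacity of the link is to use *sparse control inputs*, which have at most $s$ nonzero entries at every time step. The designer must then choose an *actuator schedule*, i.e., the actuators that are active at each step. We study how short such a schedule can be if it is to make a discrete-time linear dynamical system (LDS) controllable, and how to find a shortest one.

Several sparsity models have been considered; see [5] for a recent survey. When the active set is fixed over time, minimizing its size is NP-hard [7]. When only the average number of active actuators is limited, one can approximate the Gramian of the fully actuated system [6]. For the per-step constraint, Joseph and Murthy [2] characterized the systems that admit a schedule and bounded its length. Greedy schedulers were developed in [3], [4], but they can miss a feasible schedule [1], [4].

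The closest work is that of Kondapi *et al.* [1]. Their Theorem 1 constructs a schedule of the optimal length $\lceil n/s\rceil$ when the input matrix $B$ has rank $n$. A revised version of [1] weakens this hypothesis to the nesting of the column spaces of $AB,A^2B,\ldots$. Under either hypothesis, the system is controllable in at most two steps with unconstrained inputs. For other systems, the best bounds we know of are those of [2], whose two sides can differ by a factor of order $s$. In related directions, Kędzierski and Krasoń [8] treat schedules that use each actuator exactly once as independent transversals, and Mason and Girard [9] bound the length of controllable sequences for switched systems.

Our contributions are the following.

- We compute a shortest schedule for every $s$-sparse controllable LDS. We give lower and upper bounds on its length in terms of the controllability indices, and show that **every** integer between them occurs, for every list of indices and every $s$. (See Section III.)
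- We characterize all the ways in which the reachable dimension can grow with time under $s$-sparse inputs. (See Section IV.)
- We find the shortest length in closed form whenever $s\ge \operatorname{Rank}[B\ \ AB]-\operatorname{Rank}(AB)$, which covers both versions of [1, Theorem 1]. For invertible $A$, we find the exact worst case for each value of $\operatorname{Rank}B$. (See Section V.)

The algorithm is a direct application of classical matroid intersection [10]–[12]. To the best of our knowledge, Theorems 1–4 are new. Their proofs compare a minimizer of a submodular function with its translates, an idea borrowed from the isoperimetric method in additive combinatorics [17].

**Notation:** We write $\mathcal{CS}(\cdot)$ for the column space, $B_i$ for the $i$th column of $B$, and $B_{\mathcal S}$ for the columns indexed by $\mathcal S$. For integers $a\le b$, we set $[a,b)=\{a,\ldots,b-1\}$. The translate of a set $\mathcal J$ of integers is $\mathcal J+a=\{j+a:j\in\mathcal J\}$.

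## II. Actuator Scheduling Problem

Consider the LDS $(A,B)$ given by

$$x(k+1)=Ax(k)+Bu(k),\qquad A\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m},$$

where each $u(k)$ has at most $s\ge1$ nonzero entries. Let $p=\operatorname{Rank}B$. A schedule of length $K$ is a tuple $\mathcal S=(\mathcal S_0,\ldots,\mathcal S_{K-1})$ of subsets of $\{1,\ldots,m\}$ with $|\mathcal S_k|\le s$. It allows every state transfer if and only if

$$R_{\mathcal S}=\begin{bmatrix}A^{K-1}B_{\mathcal S_0}&A^{K-2}B_{\mathcal S_1}&\cdots&B_{\mathcal S_{K-1}}\end{bmatrix}$$

has rank $n$. We call $j$ the *lag* of the column $A^jB_i$. Thus, a schedule selects at most $s$ columns of each lag in $[0,K)$.

Let $d(k)$ be the largest rank of $R_{\mathcal S}$ over schedules of length $k$, with $d(0)=0$. The quantity of interest is

$$K^*=\min\{k:d(k)=n\}.$$

The LDS is *$s$-sparse controllable* if $K^*$ is finite. By [2, Theorem 1], this happens exactly when $(A,B)$ is controllable and $s\ge n-\operatorname{Rank}A$. In that case, [2, Theorem 3] gives

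$$\frac{n}{\min\{p,s\}}\le K^*\le\min\Big\{q\Big\lceil \frac{S^*}{s}\Big\rceil,\ n-\min\{p,s\}+1\Big\}. \tag{1}$$

Here, $q$ is the degree of the minimal polynomial of $A$, and $S^*$ is the least number of columns of $B$ that make the system controllable.

For a finite set $\mathcal J$ of lags, define

$$V_{\mathcal J}=\sum_{j\in\mathcal J}\mathcal{CS}(A^jB),\qquad f(\mathcal J)=\dim V_{\mathcal J}.$$

Unconstrained inputs reach a space of dimension $r(k)=f([0,k))$ in $k$ steps. The increments $\rho_k=r(k)-r(k-1)$ are nonincreasing, and the *controllability indices* are $\kappa_i=|\{k\ge1:\rho_k\ge i\}|$. For a controllable LDS, we have $\kappa_1\ge\cdots\ge\kappa_p\ge1$, $\kappa_i=0$ for $i>p$, and

$$r(k)=\sum_i\min\{k,\kappa_i\},\qquad \sum_i\kappa_i=n. \tag{2}$$

In particular, $\kappa_1$ is the number of steps needed without sparsity, and $\kappa_1=1$ if and only if $p=n$.

We use Brunovský's theorem [13]: two controllable pairs of the same dimensions have the same indices if and only if they are related by $(A,B)\mapsto(Q(A+BF)Q^{-1},QBG)$, with $Q$ and $G$ invertible.

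## III. Actuator Scheduling Algorithm for an Arbitrary Input Matrix

We identify the column $A^jB_i$ with the pair $(j,i)$. Call a set of pairs *independent* if its columns are linearly independent, and *admissible* if it has at most $s$ pairs of each lag. Each property defines a matroid. This leads to a rank formula of Rado type [10].

**Proposition 1.** *The largest rank of an admissible set with lags in a finite set $\mathcal J$ is*

$$\varphi(\mathcal J)=\min_{\mathcal I\subseteq\mathcal J}\big\{f(\mathcal I)+s\,|\mathcal J\setminus\mathcal I|\big\}. \tag{3}$$

*In particular, $d(k)=\varphi([0,k))$.*

*Proof:* See Appendix A.

Unlike a greedy scheduler, the algorithm below may revise its earlier choices. Let $\mathcal X$ be an independent and admissible subset of a set $\mathcal E$ of pairs. We form a directed graph on $\mathcal E$ as follows, where $x\in\mathcal X$ and $y\in\mathcal E\setminus\mathcal X$.

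- There is an arc $x\to y$ if $(\mathcal X\setminus\{x\})\cup\{y\}$ is independent, and an arc $y\to x$ if this set is admissible.
- The vertex $y$ is a *source* if $\mathcal X\cup\{y\}$ is independent, and a *sink* if $\mathcal X\cup\{y\}$ is admissible.

An *augmenting path* runs from a source to a sink. It may consist of a single vertex.

> **Algorithm 1: Minimum-time actuator schedule**
>
> **Input:** An $s$-sparse controllable LDS $(A,B)$; sparsity level $s$
>
> **Initialization:** $\mathcal X=\emptyset$, $K=0$
>
> 1. Set $K\leftarrow K+1$ and $\mathcal E\leftarrow[0,K)\times\{1,\ldots,m\}$.
> 2. While an augmenting path exists, take a shortest one and replace $\mathcal X$ by its symmetric difference with the vertex set of the path.
> 3. If $|\mathcal X|<n$, go to step 1.
>
> **Output:** $\mathcal S_{K-1-j}=\{i:(j,i)\in\mathcal X\}$ for $j\in[0,K)$

**Proposition 2.** *Algorithm 1 stops at $K=K^*$ after $\mathcal O(K^*mn^3)$ arithmetic operations. For every $k\le K^*$, the last $k$ steps of its schedule attain the largest possible rank $d(k)$.*

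*Proof:* See Appendix A.

This operation count is a factor $n$ above that of the full-rank scheduler in [1]. To state the guarantee on the length, define

$$K_-=\max\Big\{\kappa_1,\Big\lceil\frac ns\Big\rceil\Big\},\qquad K_+=\kappa_1+\min_{1\le t\le s}\left\lfloor\frac{\sum_{i>t}\kappa_i}{s-t+1}\right\rfloor. \tag{4}$$

Our main result says that these two numbers give the exact range of $K^*$.

**Theorem 1.** *Let $(A,B)$ be controllable and let $s\ge1$.*

*(a) If $s\ge n-\operatorname{Rank}A$, then Algorithm 1 finds a schedule with $\operatorname{Rank}R_{\mathcal S}=n$ and with the minimum length $K^*$. This length satisfies*

$$K_-\le K^*\le K_+ .$$

*(b) For every integer $K$ with $K_-\le K\le K_+$, there is a matrix $F$ such that $(A+BF,B)$ is $s$-sparse controllable with minimum length exactly $K$. For almost every $F$, the minimum length is $K_-$.*

*Proof:* See Appendix D.

The pairs $(A+BF,B)$ all have the same indices. Hence, no bound that depends only on $s$ and the indices can improve on Theorem 1. The theorem also gives the exact worst case when less is known about the system.

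**Corollary 1.** *Every $s$-sparse controllable LDS satisfies*

$$K^*\le\kappa_1+\Big\lfloor\frac{n-\kappa_1}{s}\Big\rfloor\le n-p+\Big\lceil\frac ps\Big\rceil. \tag{5}$$

*The first bound is attained for all $s$ and $1\le\kappa_1\le n$. The second is attained for all $s$ and $1\le p\le n$.*

*Proof:* See Appendix D.

For $p=n$, both bounds equal $\lceil n/s\rceil$, which is the guarantee of [1, Theorem 1].

We next compare with (1). Since $\kappa_1\ge n/p$, we have $K_-\ge n/\min\{p,s\}$. Taking $t=s$ in (4) gives $K_+\le n-\min\{p,s\}+1$. Taking $t=1$ gives $K_+\le(2-1/s)K_-$, so our two bounds always differ by a factor less than two. The term $q\lceil S^*/s\rceil$ in (1) uses information beyond the indices, and it can be smaller than $K_+$ for special systems.

For example, let $n=100$, $p=50$, $s=10$, $\operatorname{Rank}[B\ \ AB]=100$, and $q=100$. Then (1) gives $10\le K^*\le91$, whereas Theorem 1 gives $K^*\in\{10,11\}$.

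*Remark:* Regard the indices as the lengths of $p$ jobs to be run on $s$ machines. Then $K_-$ is McNaughton's optimal preemptive makespan [15], rounded up, and the first bound in (5) has the form of Graham's list-scheduling bound [16]. Those results do not apply directly, because an LDS need not decouple into single-input subsystems, and a feedback that decouples it can destroy the sparsity of the inputs.

We derive Theorem 1 from a description of the whole function $d(k)$, which we present next.

## IV. Growth of the Reachable Dimension Under Sparse Inputs

By (2), the indices $\kappa_i$ describe the growth of the reachable space under unconstrained inputs. The following theorem shows that $s$ integers play the same role under sparse inputs, and it lists every constraint that links the two families. It is an analogue of Rosenbrock's control structure theorem [14], which does this for the degrees of the invariant factors of $A+BF$.

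**Theorem 2.** *Let $(A,B)$ be controllable and let $s\ge1$.*

*(a) If $s\ge n-\operatorname{Rank}A$, there are integers $\lambda_1\ge\cdots\ge\lambda_s\ge0$ such that*

$$d(k)=\sum_{i=1}^s\min\{k,\lambda_i\}\qquad\text{for all }k\ge0. \tag{6}$$

*They satisfy $\lambda_1=K^*$ and*

$$\sum_{i=1}^s\lambda_i=n,\qquad \kappa_i\le\lambda_i\le\kappa_i+\lambda_s\quad(1\le i\le s). \tag{7}$$

*(b) Conversely, suppose that the integers $\lambda_1\ge\cdots\ge\lambda_s\ge0$ satisfy (7). Then there is a matrix $F$ such that $(A+BF,B)$ is $s$-sparse controllable and satisfies (6).*

*Proof:* See Appendices B and C.

The upper bound in (7) has a simple meaning. Up to length $\lambda_s$, each additional step adds $s$ dimensions. The $j$th step after that adds at most $\rho_j$ dimensions. So, from the first step at which the budget cannot be fully used, the growth is complete within $\kappa_1$ steps.

In the next section, we use further information about $A$ to lower the upper bound.

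## V. Systems That Attain the Lower Bound

For $h\ge1$, let

$$\theta_h=\operatorname{Rank}[B\ \ AB\ \cdots\ A^hB]-\operatorname{Rank}[AB\ \cdots\ A^hB].$$

For a controllable LDS, $\theta_{\kappa_1}=n-\operatorname{Rank}A$. Thus, sparse controllability amounts to $\theta_{\kappa_1}\le s$. If this inequality holds at a smaller $h$, we get a better bound than (5).

**Theorem 3.** *Let $(A,B)$ be $s$-sparse controllable, and suppose that $\theta_h\le s$ for some $h\ge1$. Then*

$$K^*\le\max\Big\{\kappa_1,\ h+\Big\lfloor\frac{n-h}{s}\Big\rfloor\Big\}.$$

*In particular, $K^*=\max\{\kappa_1,\lceil n/s\rceil\}$ whenever*

$$s\ge\operatorname{Rank}[B\ \ AB]-\operatorname{Rank}(AB). \tag{8}$$

*Proof:* See Appendix E.

By Sylvester's inequality, (8) holds if $s\ge(n-\operatorname{Rank}A)+(n-p)$.

Theorem 3 also contains the revised version of [1, Theorem 1], which assumes nested column spaces and $s\le p$. Indeed, nesting and controllability give $\mathcal{CS}(AB)=\mathcal{CS}(A)$ and $\kappa_1\le2$, so $\theta_1=n-\operatorname{Rank}A\le s$. If $\kappa_1=2$, then $s\le p<n$, so $\kappa_1\le\lceil n/s\rceil$ in either case. In contrast to nesting, (8) allows arbitrarily large $\kappa_1$.

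The threshold in (8) cannot be lowered by one for any $s\ge2$. Let $n=s+2$, let $B$ consist of the first $s+1$ columns of the identity matrix, and let

$$A=\operatorname{diag}\left(0_{s\times s},\begin{bmatrix}0&1\\1&0\end{bmatrix}\right).$$

Then $\theta_1=s+1$ and $K_-=2$. The first $s$ actuators must all be used at lag $0$, and the last one is needed at two further lags. Hence, $K^*=3$.

This example also shows that $\lceil n/s\rceil$ steps may be too few when $p=n-1$. An invertible $A$, such as one obtained by sampling a continuous-time system, tolerates a larger rank deficiency in $B$.

**Theorem 4.** *If $(A,B)$ is controllable and $A$ is invertible, then*

$$K^*\le\max\Big\{\Big\lceil\frac ns\Big\rceil,\ n-p+1\Big\}.$$

*The bound is attained for all $s$ and $1\le p\le n$. Consequently, all such systems with $\operatorname{Rank}B=p$ have $K^*=\lceil n/s\rceil$ if and only if $p\ge n+1-\lceil n/s\rceil$.*

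*Proof:* See Appendix F.

## VI. Initial State Unknown

Suppose that $x(0)$ has to be recovered from the outputs $y(k)=Cx(k)$, of which at most $\tilde s$ entries can be read per step. Let $\tilde\kappa_1$ be the largest controllability index of $(A^{\mathsf T},C^{\mathsf T})$. The next result removes the hypotheses $\operatorname{Rank}B=\operatorname{Rank}C=n$ from [1, Corollary 1].

**Corollary 2.** *Let $(A,B,C)$ be controllable and observable, and let $s,\tilde s\ge\max\{1,n-\operatorname{Rank}A\}$. Then any target state can be reached from an unknown initial state within*

$$\tilde\kappa_1+\Big\lfloor\frac{n-\tilde\kappa_1}{\tilde s}\Big\rfloor+\kappa_1+\Big\lfloor\frac{n-\kappa_1}{s}\Big\rfloor$$

*steps, using at most $\tilde s$ sensors and $s$ actuators per step.*

*Proof:* We use duality as in [1]. Run Algorithm 1 on $(A^{\mathsf T},C^{\mathsf T})$ with sparsity $\tilde s$. Apply zero input, and read sensor $i$ at time $j$ for each selected pair $(j,i)$. The readings are $n$ independent linear functions of $x(0)$, so they determine the state. Then use the schedule for $(A,B)$. Corollary 1 bounds the length of each phase. ∎

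## VII. Conclusion

We studied minimum-time sparse actuator scheduling with no rank assumption on the input matrix. A shortest schedule can be computed in polynomial time. For given controllability indices, its possible lengths form exactly the interval from $K_-$ to $K_+$, and the possible growth profiles of the reachable dimension are exactly those in (7). Two questions remain open. One is to find the exact range for given indices when $A$ is required to be invertible. The other is to bound the control energy of schedules whose length is close to $K^*$.

## Appendix A: Proofs of Propositions 1 and 2

We use two classical facts about a pair of matroids on a finite set $\mathcal E$, with rank functions $\mathrm{rk}_1$ and $\mathrm{rk}_2$ [11], [12, Ch. 41].

1. The largest common independent set has size $\min_{\mathcal E'\subseteq\mathcal E}\{\mathrm{rk}_1(\mathcal E')+\mathrm{rk}_2(\mathcal E\setminus\mathcal E')\}$.
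2. A common independent set has the largest size if and only if it has no augmenting path. Its symmetric difference with a shortest augmenting path is a common independent set with one more element.

*Proposition 1.* For $\mathcal I\subseteq\mathcal J$, the columns with lags in $\mathcal I$ have rank at most $f(\mathcal I)$, and an admissible set has at most $s|\mathcal J\setminus\mathcal I|$ other columns. This proves "$\le$" in (3).

For the reverse inequality, let $\mathcal E_j$ be the set of pairs of lag $j$, and let $\mathcal E=\bigcup_{j\in\mathcal J}\mathcal E_j$. By the first fact, some $\mathcal E'\subseteq\mathcal E$ satisfies

$$\varphi(\mathcal J)=\operatorname{Rank}(\mathcal E')+\sum_{j\in\mathcal J}\min\{s,|\mathcal E_j\setminus\mathcal E'|\}.$$

Put $\mathcal I=\{j\in\mathcal J:|\mathcal E_j\setminus\mathcal E'|<s\}$. Since $f(\mathcal I)\le\operatorname{Rank}(\mathcal E')+\sum_{j\in\mathcal I}|\mathcal E_j\setminus\mathcal E'|$, we get $\varphi(\mathcal J)\ge f(\mathcal I)+s|\mathcal J\setminus\mathcal I|$. ∎

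*Proposition 2.* By the second fact, step 2 ends with $|\mathcal X|=d(K)$. So the algorithm stops at $K=K^*$.

On a shortest augmenting path, only the last vertex is a sink. Every other vertex of the path outside $\mathcal X$ has a lag at which $\mathcal X$ already contains $s$ pairs, so its successor has the same lag. Therefore, an augmentation never decreases the number of pairs at any lag. The final set thus contains $d(k)$ independent columns with lags in $[0,k)$, for each $k\le K^*$.

There are $n$ successful path searches and $K^*\le n$ unsuccessful ones. Each needs one Gaussian elimination on a matrix with $n$ rows and at most $K^*m$ columns, followed by a breadth-first search on $\mathcal O(K^*mn)$ arcs. This costs $\mathcal O(K^*mn^2)$ operations per search. ∎

## Appendix B: Proof of Theorem 2(a)

The function $f$ is submodular, being the dimension of a sum of subspaces. Also, for $\mathcal I\subseteq\mathcal J$ and $a\ge0$, the matrix $A^a$ maps $V_{\mathcal J}/V_{\mathcal I}$ onto $V_{\mathcal J+a}/V_{\mathcal I+a}$. Hence,

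$$f(\mathcal J+a)-f(\mathcal I+a)\le f(\mathcal J)-f(\mathcal I). \tag{9}$$

Define the submodular function $g(\mathcal I)=f(\mathcal I)-s|\mathcal I|$. By Proposition 1,

$$d(k)=sk+\min_{\mathcal I\subseteq[0,k)}g(\mathcal I). \tag{10}$$

Let $\mathcal Z_k$ be a minimizer in (10) of the largest cardinality, and let $\delta_k=d(k)-d(k-1)$.

*Step 1: Bounds on the increments.* Deleting the columns of lag $k-1$ lowers the rank by at most $s$. On the other hand, $A^{k-1}B$ has $\rho_k$ columns that are independent modulo $V_{[0,k-1)}$. We can add $\min\{s,\rho_k\}$ of them to an optimal set with lags in $[0,k-1)$. Thus,

$$\min\{s,\rho_k\}\le\delta_k\le s. \tag{11}$$

*Step 2: The increments are nonincreasing.* Fix $k\ge1$ and put $\mathcal I=\mathcal Z_k$. Let

$$\mathcal I^+=\mathcal I\cup(\mathcal I+1)\subseteq[0,k+1),\qquad \mathcal I^-=\{j\in\mathcal I:j+1\in\mathcal I\}\subseteq[0,k-1).$$

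Then $|\mathcal I^+|+|\mathcal I^-|=2|\mathcal I|$. The map $V_{\mathcal I}\to\mathbb R^n/V_{\mathcal I}$ induced by $A$ has rank $f(\mathcal I^+)-f(\mathcal I)$, and its kernel contains $V_{\mathcal I^-}$. So $f(\mathcal I^+)+f(\mathcal I^-)\le2f(\mathcal I)$. By (10),

$$d(k+1)+d(k-1)\le2sk+g(\mathcal I^+)+g(\mathcal I^-)\le2d(k),$$

which means that $\delta_{k+1}\le\delta_k$.

*Step 3: The minimizers contain all large lags.* Let $\ell$ be the largest $k\ge0$ with $d(k)=sk$. It exists because $d(k)\le n$. We claim that

$$[\ell,k)\subseteq\mathcal Z_k\qquad\text{for all }k\ge\ell. \tag{12}$$

Put $\mathcal I=\mathcal Z_{\ell+1}$. By the choice of $\ell$, we have $g(\mathcal I)<0$, while $g\ge0$ on all subsets of $[0,\ell)$. Hence, $\ell\in\mathcal I$.

Since $g(\mathcal I')\ge g(\mathcal I)$ for all $\mathcal I'\subseteq\mathcal I$, formula (3) gives $\varphi(\mathcal I)=f(\mathcal I)$. That is, some admissible set with lags in $\mathcal I$ spans $V_{\mathcal I}$. Multiplying its columns by $A^a$, $a\ge0$, gives an admissible set with lags in $\mathcal I+a$ that spans $V_{\mathcal I+a}$. Applying (3) again, we obtain

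$$g(\mathcal I')\ge g(\mathcal I+a)\qquad\text{for all }\mathcal I'\subseteq\mathcal I+a.$$

Submodularity now yields

$$g\big(\mathcal Z_k\cup(\mathcal I+a)\big)\le g(\mathcal Z_k)+g(\mathcal I+a)-g\big(\mathcal Z_k\cap(\mathcal I+a)\big)\le g(\mathcal Z_k).$$

If $\ell+a<k$, the union lies in $[0,k)$, so it is a minimizer in (10). The maximality of $\mathcal Z_k$ forces $\mathcal I+a\subseteq\mathcal Z_k$. In particular, $\ell+a\in\mathcal Z_k$, which proves (12).

*Step 4: The increments after $\ell$.* Let $k\ge\ell$. We use $\mathcal Z_k\cup\{k\}$ in (10) for $d(k+1)$, then submodularity with (12), and finally (9):

$$\delta_{k+1}\le f(\mathcal Z_k\cup\{k\})-f(\mathcal Z_k)\le f([\ell,k+1))-f([\ell,k))\le\rho_{k+1-\ell}. \tag{13}$$

*Step 5: Sparse inputs catch up with unconstrained inputs.* We claim that, for $h\ge1$,

$$\theta_h\le s\ \text{ and }\ k\ge\ell+h\quad\Longrightarrow\quad d(k)=r(k). \tag{14}$$

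Let $b\ge0$ be the least integer with $[b,k)\subseteq\mathcal Z_k$. By (12), $b\le\ell$, so $[b,b+h)\subseteq\mathcal Z_k$. Suppose that $b>0$. Then $b-1\notin\mathcal Z_k$, and submodularity and (9) give

$$f(\mathcal Z_k\cup\{b-1\})-f(\mathcal Z_k)\le f([b-1,b+h))-f([b,b+h))\le\theta_h\le s.$$

This makes $\mathcal Z_k\cup\{b-1\}$ a larger minimizer, a contradiction. So $\mathcal Z_k=[0,k)$, and (14) follows from (10).

By controllability, $V_{[0,\kappa_1)}=\mathbb R^n$ and $V_{[1,\kappa_1+1)}=\mathcal{CS}(A)$. Hence, $\theta_{\kappa_1}=n-\operatorname{Rank}A\le s$, and (14) gives $d(\ell+\kappa_1)=n$.

*Step 6: Conclusion.* For $1\le i\le s$, define $\lambda_i=|\{k\ge1:\delta_k\ge i\}|$. The $\delta_k$ are nonincreasing integers between $0$ and $s$ that sum to $n$. This gives (6), $\sum_i\lambda_i=n$, $\lambda_1=K^*$, and $\lambda_s=\ell$. Finally, (11) gives $\lambda_i\ge\kappa_i$, and (13) gives $\lambda_i\le\ell+\kappa_i$. ∎

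## Appendix C: Proof of Theorem 2(b)

It suffices to construct one pair with $p$ inputs that has the indices $\kappa_i$ and satisfies (6). Such a pair is $s$-sparse controllable, since $d(\lambda_1)=n$. After appending $m-p$ zero columns, Brunovský's theorem writes it as $(Q(A+BF)Q^{-1},QBG)$. The matrices $Q$ and $G$ do not affect $f$, so by Proposition 1 they do not affect $d$. From here on, $(A,B)$ denotes the pair being constructed.

Let $\ell=\lambda_s$. Put $\gamma_i=\lambda_i-\ell$ for $i\le s$, put $\gamma_i=0$ for $i>s$, and let $e_i=\kappa_i-\gamma_i$. For $i\le s$, (7) gives $0\le e_i\le\ell$. For $i>s$, we have $e_i=\kappa_i\le\kappa_s\le\ell$. Also, $\gamma_i=e_i=0$ for $i>p$. Therefore,

$$0\le e_i\le\ell,\qquad\sum_{i=1}^pe_i=s\ell. \tag{15}$$

*Step 1: A chain of invariant subspaces.* Let $N$ be a nilpotent matrix on $M=\mathbb R^{s\ell}$ with $s$ Jordan blocks of size $\ell$. We construct $N$-invariant subspaces

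$$M=M_0\supseteq M_1\supseteq\cdots\supseteq M_p=\{0\}$$

and vectors $w_i\in M_{i-1}$ such that $M_{i-1}/M_i$ has dimension $e_i$ and is generated by $w_i$ under $N$. The existence of such a chain is a case of the Pieri rule for modules [18, Ch. II]; we give a direct argument.

We maintain the property that all Jordan blocks of $N$ on $M_i$ have size $\ell$, except for at most one smaller block. Suppose that $M_{i-1}$ has been constructed. By (15), its dimension is at least $e_i$. If $e_i=0$, take $M_i=M_{i-1}$ and $w_i=0$. Otherwise, let $v$ generate a smallest block of $M_{i-1}$, and let $b$ be the size of that block.

- If $e_i\le b$, replace the block by the subspace generated by $N^{e_i}v$, and take $w_i=v$.
- If $e_i>b$, there is another block, and it has size $\ell$. Let $u$ generate it. Replace the two blocks by the single block generated by $N^{e_i-b}u-v$, whose size is $\max\{\ell-e_i+b,\,b\}=\ell-e_i+b<\ell$. The quotient has dimension $e_i$, and in it $v=N^{e_i-b}u$. So we can take $w_i=u$.

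Both operations preserve the stated property, and (15) gives $M_p=\{0\}$.

*Step 2: The system and its indices.* Let $P_i$ be the cyclic shift on $Y_i=\mathbb R^{\gamma_i}$. Let $y_i$ be the first unit vector of $Y_i$, with $y_i=0$ if $\gamma_i=0$. On $\mathbb R^n=M\oplus Y_1\oplus\cdots\oplus Y_p$, define

$$A=\operatorname{diag}(N,P_1,\ldots,P_p),\qquad B_i=w_i+y_i\quad(1\le i\le p).$$

The subspaces $H_i=M_i\oplus Y_{i+1}\oplus\cdots\oplus Y_p$ are $A$-invariant, and $H_{i-1}/H_i\cong(M_{i-1}/M_i)\oplus Y_i$. The matrix $A$ is nilpotent on the first summand and invertible on the second. So the minimal polynomials of $w_i$ and $y_i$ in this quotient are coprime, and that of $B_i$ has degree $e_i+\gamma_i=\kappa_i$. It follows that

$$\{A^jB_{i'}:\ i\le i'\le p,\ 0\le j<\kappa_{i'}\}$$

is a basis of $H_{i-1}$. For $i=1$, it is a basis of $\mathbb R^n$.

The $\kappa_i$ are nonincreasing, so all vectors in the basis of $H_{i-1}$ have lag less than $\kappa_i$. Hence, each column $A^jB_i\in H_{i-1}$ with $j\ge\kappa_i$ is a combination of basis vectors of smaller lag. This shows that $r(k)=\sum_i\min\{k,\kappa_i\}$. The pair is therefore controllable, with the required indices.

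*Step 3: The function $d$.* For $k\le\ell$, we have $d(k)\le sk=\sum_i\min\{k,\lambda_i\}$. For $j\ge\ell$, we have $A^jB_i=P_i^jy_i$. So, for $k\ge\ell$,

$$d(k)\le s\ell+f([\ell,k))=s\ell+\sum_i\min\{k-\ell,\gamma_i\}=\sum_{i=1}^s\min\{k,\lambda_i\}.$$

We now attain these bounds. The $w_i$ generate $M$ under $N$. Thus, for each $j<\ell$, the vectors $N^jw_i$ span the $s$-dimensional space $N^jM/N^{j+1}M$. At lag $j$, select $s$ indices $i$ that give a basis of this space. The $M$-components of the resulting $s\ell$ columns form a basis of $M$.

At lag $\ell+j$, for $j\ge0$, select all $i$ with $\gamma_i>j$; there are fewer than $s$ of them. These columns form a basis of $Y_1\oplus\cdots\oplus Y_p$. Together, the two selections form an admissible basis of $\mathbb R^n$ with exactly $\sum_i\min\{k,\lambda_i\}$ columns of lag less than $k$. This proves (6). ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

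*Theorem 1(a).* The claim about the algorithm is Proposition 2. Take the $\lambda_i$ from Theorem 2(a), so that $K^*=\lambda_1$. The inequalities $\lambda_1\ge\kappa_1$ and $s\lambda_1\ge n$ give $K^*\ge K_-$.

Let $L=K^*-\kappa_1$. By (7), $L\le\lambda_s$. Fix $1\le t\le s$. Using $\lambda_i\ge\kappa_i$ for $2\le i\le t$ and $\lambda_i\ge L$ for $i>t$, we obtain

$$n\ge\kappa_1+\cdots+\kappa_t+(s-t+1)L. \tag{16}$$

By (2), an integer $L$ satisfies (16) for all $t$ if and only if $\kappa_1+L\le K_+$. Hence, $K^*\le K_+$.

*Theorem 1(b).* By Theorem 2(b), it suffices to find a nonincreasing solution of (7) with $\lambda_1=K$. If $s=1$, then $K_-=K_+=n$, and we take $\lambda_1=n$. If $p\le s$, then $K_-=K_+=\kappa_1$, and we take $\lambda_i=\kappa_i$.

Now let $2\le s<p$, and put $L=K-\kappa_1\ge0$. Start from

$$\lambda_1=K,\qquad\lambda_i=\max\{\kappa_i,L\}\quad(2\le i\le s).$$

This sequence is nonincreasing, and it satisfies the inequalities in (7) because $\lambda_s\ge L$. Its sum equals the right side of (16) for some $t$. Since $K\le K_+$, the sum is at most $n$.

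While the sum is less than $n$, add one to the first of the smallest entries. This keeps the sequence nonincreasing. The chosen entry is less than $K$, since $n\le sK$, so $\lambda_1$ never changes. Its new value is at most $\lambda_s+1\le\lambda_s+\kappa_i$, and $\lambda_s$ never decreases. So the inequalities in (7) are preserved, and the process ends at the required solution.

Finally, take $F_0$ for which the minimum length is $K_-$, and fix a full-rank schedule of that length. Some $n\times n$ minor of its matrix $R_{\mathcal S}$ is a polynomial in $F$ that is nonzero at $F_0$. Outside the zero set of this polynomial, the minimum length is at most $K_-$, and hence equal to $K_-$. ∎

*Corollary 1.* The first inequality in (5) is the case $t=1$ of (4). The function $x\mapsto x+\lfloor(n-x)/s\rfloor$ is nondecreasing on the integers, and $\kappa_1\le n-p+1$. This gives the second inequality.

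For equality, take the indices $(n-p+1,1,\ldots,1)$ and put $c=\lfloor(p-1)/s\rfloor$. Then, for $1\le t\le s$,

$$\sum_{i>t}\kappa_i=\max\{p-t,0\}\ge c(s-t+1).$$

This is clear if $c=0$, and it follows from $p-t\ge cs-(t-1)$ if $c\ge1$. So $K_+=\kappa_1+c=n-p+\lceil p/s\rceil$, and Theorem 1(b) shows that this value is attained. As $p$ runs from $1$ to $n$, the index $\kappa_1$ takes every value from $n$ to $1$. ∎

## Appendix E: Proof of Theorem 3

By (14), $d(k)=r(k)=n$ at $k=\max\{\kappa_1,\lambda_s+h\}$. So either $K^*\le\kappa_1$, or $\lambda_s\ge K^*-h$. In the second case,

$$n=\sum_{i=1}^s\lambda_i\ge K^*+(s-1)(K^*-h),$$

which gives $K^*\le h+\lfloor(n-h)/s\rfloor$. For $h=1$, the resulting upper bound is $\max\{\kappa_1,\lceil n/s\rceil\}=K_-$, and Theorem 1(a) gives equality. ∎

## Appendix F: Proof of Theorem 4

For $s=1$, Theorem 1 gives $K^*=n$. Let $s\ge2$ and $K=\max\{\lceil n/s\rceil,n-p+1\}$, and suppose that $d(K)<n$.

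Let $\mathcal Z=\mathcal Z_K$ be as in Appendix B, and let $\mathcal T=[0,K)\setminus\mathcal Z$. Then $f(\mathcal Z)+s|\mathcal T|<n$. We have $\mathcal Z\ne\emptyset$ because $sK\ge n$, and $\mathcal T\ne\emptyset$ because $K\ge\kappa_1$. Since $\mathcal Z$ is a minimizer of the largest cardinality,

$$f(\mathcal Z\cup\mathcal T')-f(\mathcal Z)>s|\mathcal T'|\qquad\text{for all nonempty }\mathcal T'\subseteq\mathcal T. \tag{17}$$

Write $\mathcal T=\{\tau_1<\cdots<\tau_t\}$. Let $z_0$ be the number of elements of $\mathcal Z$ before $\tau_1$. For $1\le a\le t$, let $z_a\ge0$ be the length of the run of consecutive elements of $\mathcal Z$ that immediately follows $\tau_a$. Replacing $A$ by $A^{-1}$ and each lag $j$ by $K-1-j$ preserves $f$ on the subsets of $[0,K)$. So we may assume that $z_0\le z_t$.

Put $c=\max_{0\le a\le t}z_a\ge1$. Then $z_a+1\le2\min\{z_a+1,c\}$ for every $a$, and $z_0+z_t\le2\min\{z_t+1,c\}$. Hence,

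$$K-1=(z_0+z_t)+\sum_{a=1}^{t-1}(z_a+1)\le2\sum_{a=1}^t\min\{z_a+1,c\}. \tag{18}$$

We next bound the last sum by counting dimensions. Let $W_0=\mathbb R^n$, and for $0\le i<c$ define

$$W_{i+1}=W_i\cap V_{\mathcal Z+i},\qquad\mathcal T_i=\{\tau_a:1\le a\le t,\ z_a\ge i\}.$$

If $\tau\in\mathcal T_i$ and $0\le i'<i$, then $\tau+i-i'\in\mathcal Z$, so $\tau+i\in\mathcal Z+i'$. Therefore, $V_{\mathcal T_i+i}\subseteq W_i$. Since $A$ is invertible, $f$ is invariant under translation, and we obtain

$$\begin{aligned}\dim W_i-\dim W_{i+1}&=\dim(W_i+V_{\mathcal Z+i})-\dim V_{\mathcal Z+i}\\&\ge f(\mathcal Z\cup\mathcal T_i)-f(\mathcal Z)\ \ge\ s|\mathcal T_i|.\end{aligned}$$

The last inequality follows from (17), and it is strict for $i=0$ because $\mathcal T_0=\mathcal T$.

Let $j$ be the last element of a run of $\mathcal Z$ of length $c$. Then $j\in\mathcal Z+i$ for all $0\le i<c$. So $W_c$ contains $\mathcal{CS}(A^jB)$, which has dimension $p$. Summing over $i$ and using (18) with $s\ge2$, we arrive at

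$$n-p>s\sum_{i=0}^{c-1}|\mathcal T_i|=s\sum_{a=1}^t\min\{z_a+1,c\}\ge K-1.$$

This contradicts $K\ge n-p+1$, and the bound follows.

For equality, let $A=\operatorname{diag}(I_{p-1},P)$, where $P$ is the cyclic shift of size $n-p+1$. Let $B$ consist of the first $p$ columns of $I_n$. This pair is controllable with $\kappa_1=n-p+1$, so $K^*\ge K_-=\max\{\lceil n/s\rceil,n-p+1\}$. ∎
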